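**On the Number of Terms Needed to Match a Fair Coin.**

Claude

*Autonomous unpublished manuscript*

In this paper we ask how many terms a DNF hypothesis needs in order to be as good as random guessing. The question grows out of Kearns's note on hypothesis boosting [K88]. There a hypothesis is compared with a fair coin on the positive and on the negative examples separately, so that even a tie is a real demand on a deterministic hypothesis. Kearns leaves open whether a monomial approaching the coin can be found efficiently when the target is a 2-term DNF, and he asks for which targets a 5-term DNF as good as the coin can be found. We make the number of terms the unknown, and ask whether it helps to know that the target is itself a short DNF.

On $n$ variables, the answer for arbitrary targets is $n/2$, up to an additive logarithm, and the hypothesis can be found in polynomial time. Our main result is that a short target is of almost no help. Unless NP = RP, when the target has fewer than $\log n$ terms, no efficient algorithm using $n^{1-\epsilon}$ terms can guarantee to be right on even one percent of the positives and one percent of the negatives. For 2-term targets the same holds for any polylogarithmic number of terms, which settles Kearns's example. We first fix the definitions.

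As in [K88], a target $c$ on $\{0,1\}^n$ comes with arbitrary distributions $D^+$ and $D^-$ on its positive and negative examples, and an algorithm may sample from either. We identify a formula with the set of points it accepts. The *accuracy* of $h$ is

$$\mathrm{acc}(h)=\min\{D^+(h),\ 1-D^-(h)\}.$$

A fair coin has accuracy $\frac12$, a constant hypothesis has accuracy $0$, and weak learning asks for $\frac12+1/\mathrm{poly}$. An algorithm *achieves accuracy $\alpha$ for $C$ with $t$ terms* if, for every $c\in C$ and all $D^+,D^-$, with probability at least $\frac23$ it outputs a DNF with at most $t$ terms and accuracy at least $\alpha$. Logarithms are to base 2.

Earlier hardness results concern doing better than a coin. Pitt and Valiant [PV88] showed that strongly learning 2-term DNF by 2-term DNF is NP-hard. Alekhnovich et al. [ABFKP08] extended this to any constant number of hypothesis terms, and to learning DNF by DNF. The closest work is that of Khot and Saket [KS08]: for constant $t$ and $\epsilon$, it is NP-hard to find a $t$-term DNF agreeing with a 2-term target on a $\frac12+\epsilon$ fraction of the examples. Ghoshal and Saket [GS21] extend this to functions of constantly many halfspaces. Under an average-case assumption, Daniely and Vardi [DV21] rule out learning DNF with an unbounded number of terms by any representation.

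None of these statements excludes a tie with the coin. We lower the accuracy in the Khot–Saket theorem from just above $\frac12$ to just above $0$. For slightly longer targets, we also raise the number of hypothesis terms from constant to nearly linear. Our first theorem shows that one cannot go past linear.

**Theorem 1.** Let $\ell\ge1$ be an integer. For every target and all $D^+,D^-$, some DNF $h$ with at most $\lceil n/2\rceil+\ell$ terms has $D^+(h)\ge\frac12$ and $D^-(h)\le\frac12+2^{-\ell}$. With this many terms, accuracy $\frac12-2^{-\ell}-\gamma$ can be achieved for the class of all Boolean functions in time polynomial in $n$, $\ell$ and $1/\gamma$. Conversely, for the target $x_1\vee\dots\vee x_n$ there are distributions on which every $t$-term DNF has accuracy at most $t/n$.

**Proof:** For the converse, put $D^-$ on the zero vector and let $D^+$ be uniform on the unit vectors. A DNF of positive accuracy rejects the zero vector. Each of its terms therefore has an unnegated variable, and accepts at most one unit vector.

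For the upper bound write $\mu=D^-$. We build two DNFs $f$ and $g$, each of $\mu$-mass at most $\frac12+2^{-\ell}$, that together accept every positive example. One of them is then the required $h$.

To *peel* a subcube $Q=Q_0$ of dimension $d$ with $\mu(Q)>0$, do the following for $i=1,\dots,d$. Split $Q_{i-1}$ on the free variable for which the lighter half has the greatest mass. Call the lighter half $R_i$ and the other half $Q_i$. For any variable, the mass of the lighter half can only decrease on passing to a smaller subcube, so

$$\mu(Q)/2\ \ge\ \mu(R_1)\ \ge\ \dots\ \ge\ \mu(R_d).$$

The last subcube $Q_d$ is a single point $z$ with $\mu(z)>0$, so $z$ is a negative example. Write $s_j=\mu(R_1)+\dots+\mu(R_j)$, with $s_0=0$.

We maintain a subcube $Q$ of positive mass which, together with the terms of $f$ and $g$, partitions the cube. The capacities $a=\frac12-\mu(f)$ and $b=\frac12-\mu(g)$ stay nonnegative, and they sum to $\mu(Q)$. We also maintain integer budgets $p,q\ge0$ with $p+q=\dim Q$. Initially $f$ and $g$ are empty, $Q$ is the whole cube, $p=\lceil n/2\rceil$ and $q=\lfloor n/2\rfloor$. A step peels $Q$ and then has two cases.

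1. Suppose $s_p\le a$ and $s_q\le b$. Give $R_1,\dots,R_p$ to $f$. Give the other $q$ pieces, whose total mass is at most $s_q$, to $g$. Only $z$ is left uncovered, and we halt.

2. Otherwise assume $s_p>a$, the other possibility being symmetric. Choose $j<p$ with $s_j\le a<s_{j+1}$. Give $R_1,\dots,R_j$ to $f$. Give the single term $Q_{j+1}$, of mass $a+b-s_{j+1}<b$, to $g$. Continue with $Q=R_{j+1}$, and decrease $p$ by $j+1$.

Case 2 preserves the invariants and at least halves $\mu(Q)$. If we have not halted after $\ell-1$ steps, give $Q$ to the formula with the larger capacity. This exceeds that capacity by at most $\mu(Q)/2\le2^{-\ell}$. Each formula receives at most $\lceil n/2\rceil$ pieces charged to its budget, and at most $\ell$ other terms.

For the algorithm, apply this construction to the empirical distributions of a positive and a negative sample. There are $2^{O(nt)}$ formulas with $t$ terms. By Hoeffding's inequality, $O(nt/\gamma^2)$ examples estimate all their masses to within $\gamma$ with probability at least $\frac23$. ♠

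Take $\ell=\lceil\log n\rceil$ and keep only the $t$ terms of greatest $D^+$-mass. It follows that for every $t\le n/2$, the best accuracy that $t$ terms can guarantee is $t/n-O((\log n)/n)$.

Kearns also asks for deterministic classes, simpler than pseudorandom functions, that always match a coin. When no point is heavy, bounded independence can replace pseudorandomness (see for example [B26]). The proof above yields a very simple class that needs no such condition: one negation at the output removes all dependence on $n$.

**Theorem 2.** For every target, all $D^+,D^-$ and every $\ell\ge1$, some $\ell$-term DNF or the negation of one has accuracy at least $\frac12-2^{-\ell}$. A hypothesis of this form with accuracy $\frac12-2^{-\ell}-\gamma$ can be found in time polynomial in $n$, $\ell$ and $1/\gamma$.

**Proof:** Run the same construction, but reset $p=\dim Q$ and $q=0$ before each step. Then $g$ receives one term in each step of Case 2, none in Case 1, and possibly the final $Q$. If we halt in Case 1 then $f=\neg(g\vee z)$, and otherwise $f=\neg g$. In both cases the negated formula has at most $\ell$ terms. ♠

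Thus a 5-term DNF or its negation always comes within $\frac1{32}$ of a coin. In particular, no argument that also applies to negated hypotheses, as that of [GS21] does, can prove the following theorem, which is our main result.

**Theorem 3.** Fix $0<\alpha,\epsilon<1$ and $a\ge1$. There is a $\kappa>0$ such that, unless NP = RP, no polynomial-time algorithm achieves accuracy $\alpha$

(a) for monotone 2-term DNF with $(\log n)^a$ terms, or

(b) for monotone $(\epsilon\log n/\log\log n)$-term DNF with $n^{1-\epsilon}$ terms, or

(c) for monotone $n^\epsilon$-term DNF with $\kappa n/\log n$ terms.

By Theorem 1, for $\alpha<\frac12$ the exponent in (b) is optimal, and (c) is optimal to within a factor $O(\log n)$. Note that one of the two terms of a 2-term target always has accuracy at least $\frac12$. So in Kearns's example a monomial as good as guessing always exists, and by (a) it is intractable to find one of accuracy $.01$.

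An example shows the idea of the proof. Let the target be $\bigwedge_{i\le n/2}(x_i\vee y_i)$. A negative example sets one random pair to 0 and all other variables to 1. A positive example treats the pairs independently: with probability $2w/n$ it sets one random member of the pair to 0, and otherwise it leaves both at 1. Here $w=(2/\alpha)\ln n$ and $n$ is large.

Consider a DNF of accuracy $\alpha$. A term with a negated variable has $D^+$-mass at most $w/n$. A monotone term must contain a variable from at least $\alpha n/2$ pairs, so its $D^+$-mass is at most $e^{-\alpha w/2}=1/n$. Hence the DNF has $\Omega(n/\log n)$ terms.

In this example the target has no short DNF. We shall build a version in which a few monotone terms do cover the positive examples, but finding any useful term requires solving an NP-hard problem.

A *projection game* is a bipartite multigraph $(U,V,E)$ without isolated vertices, with label sets $\Sigma,\Gamma$ and a map $\pi_e:\Sigma\to\Gamma$ for each edge. Its *value* is the maximum, over labelings $A:U\to\Sigma$ and $B:V\to\Gamma$, of the fraction of edges $e=(u,v)$ with $\pi_e(A(u))=B(v)$. Its size $N$ bounds $|E|$, $|\Sigma|$ and $|\Gamma|$. We use two published results.

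*Fact 1* (the PCP theorem [AS98, ALMSS98] with parallel repetition [R98]). Given a 3CNF formula of length $\nu$ and an integer $r\ge 1$, one can construct in time $\nu^{O(r)}$ a projection game with $2^{O(r)}$ labels. Its value is 1 if the formula is satisfiable and at most $2^{-\Omega(r)}$ otherwise.

*Fact 2* ([DS14], building on [MR10]). For every constant $b$, it is NP-hard to distinguish projection games of size $N$ and value 1 from those of value at most $(\log N)^{-b}$.

Fix $0<\eta<1$ and let $L=\lceil64/\eta^2\rceil$. A hypothesis may give up on all but an $\eta$ fraction of the negative examples, so we need every such fraction to be spread over the whole game. We arrange this by hiding each left vertex among random ones, a device that goes back to Feige and Kilian [FK00].

Let $\tilde U$ contain $\deg(u)$ copies of each $u\in U$. The set of *sites* is $S=\tilde U^L\times[P]$, where $P$ is a padding parameter. A random *link* consists of a uniform site $s$, a uniform position $m\in[L]$, and a uniform edge $e$ at the vertex in position $m$ of $s$. The edge $e=(u,v)$ is then uniform in $E$, and we say that the link *ends at* $v$. For $\mathbf a\in\Sigma^L$, the link defines $\pi(\mathbf a)=\pi_e(\mathbf a_m)$.

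A random $v$ always means the end of a random link. Links conditioned on their end are easy to sample: choose a uniform edge at $v$, put a uniform copy of its left vertex in a uniform position, and fill in the rest of the site uniformly.

**Lemma 1.** (i) If the game has value at most $\sigma$, then for all $\mathbf a:S\to\Sigma^L$ and $B:V\to\Gamma$, a random link satisfies $\pi(\mathbf a(s))=B(v)$ with probability at most $\sigma$.

(ii) If $Y\subseteq S$ has density at least $\eta/2$, then a random $v$ has $\Pr[s\in Y\mid v]<\eta/4$ with probability at most $\eta/8$.

**Proof:** For (i), generate the link by first choosing $m$, the other positions, the padding, and one uniform copy of every vertex of $U$. Choose $e$ last. Once the first choices are fixed, $\mathbf a(s)_m$ depends only on $u$, so it is a labeling of the original game.

For (ii), let $y$ be the density of $Y$, and let $F_m(\tilde u)$ be the probability that a uniform site lies in $Y$ given that its $m$th position is $\tilde u$. The functions $F_m(s_m)-y$ are the projections of $1_Y-y$ onto mutually orthogonal subspaces. Hence $\sum_m\mathrm{Var}(F_m)\le\mathrm{Var}(1_Y)\le y$.

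With $\tilde u$ the copy used by the link, we have $\Pr[s\in Y\mid v]=\frac1L\sum_m\mathbb E[F_m(\tilde u)\mid v]$. This has mean $y$ and, by Jensen's inequality, variance at most $y/L$. By Chebyshev's inequality it is below $y/2$ with probability at most $4/(yL)\le\eta/8$. ♠

We now define the distributions. The remaining parameters are a number $J\ge1$ of *blocks*, a number $k\ge2$ of *colors*, and $K=\lceil\sigma^{-1/2}\rceil$, where $\sigma$ will be the soundness of the game. There is a variable $x[j,s,\mathbf a,i]$ for each block $j$, site $s$, tuple $\mathbf a\in\Sigma^L$ and color $i$. Thus

$$n=J\,|S|\,|\Sigma|^L\,k.$$

To sample $D^-$, choose $(j,s)$ uniformly, set all the variables $x[j,s,\cdot,\cdot]$ to 0, and set the others to 1.

To sample $D^+$, start with all variables at 1 and perform $k-1$ *rounds* in each block, all independently. A round in block $j$ goes as follows.

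1. Choose a random $v$ and a uniformly random coloring $\phi:\Gamma\to[k]$.
2. Choose $K$ independent links ending at $v$.
3. For each of these links, with site $s$ and map $\pi$, and for every $\mathbf a\in\Sigma^L$, set $x[j,s,\mathbf a,\phi(\pi(\mathbf a))]$ to 0.

Coloring the labels at random is the partition-system idea from the hardness of set cover [LY94, F98], and products of instances were used for DNF in [ABFKP08]. What matters here is that $k-1$ rounds cost the target only $k$ terms, while each variable is rarely 0.

**Lemma 2.** If the game has value 1, then some monotone DNF with $k^J$ terms accepts the support of $D^+$ and rejects the support of $D^-$.

**Proof:** Let $A,B$ satisfy every edge, and let $\mathbf a(s)$ list the $A$-labels of the vertices of $s$. Define

$$M_{j,i}=\bigwedge_{s\in S}x[j,s,\mathbf a(s),i],\qquad c=\bigwedge_{j\le J}\,(M_{j,1}\vee\dots\vee M_{j,k}).$$

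Expanding $c$ gives $k^J$ monotone terms. The negative example $(j,s)$ falsifies every $M_{j,i}$ in its block. Every link ending at $v$ has $\pi(\mathbf a(s))=B(v)$, so a round in block $j$ falsifies only $M_{j,\phi(B(v))}$. After $k-1$ rounds, some $M_{j,i}$ is still true. ♠

**Lemma 3.** There is a $\sigma_0>0$, depending only on $\eta$, for which the following holds. Suppose the game has value at most $\sigma\le\sigma_0$, that $k\le\sigma^{-1/4}$, and that

$$t\ \le\ \frac\eta4\,\min\left\{\frac{|S|}{K},\ \sigma^{-\eta J(k-1)/12}\right\}.\tag{1}$$

Then every DNF $h$ with at most $t$ terms has $\mathrm{acc}(h)<\eta$.

**Proof:** We assume $D^-(h)\le1-\eta$ and show that $D^+(h)\le\eta/2$. Let $Y_j$ be the set of sites $s$ for which $h$ rejects the negative example $(j,s)$. Call block $j$ *heavy* if $Y_j$ has density at least $\eta/2$. The average density is at least $\eta$, so at least $\eta J/2$ blocks are heavy. Let $R\ge\eta J(k-1)/2$ be the number of rounds in heavy blocks.

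Call a round in a heavy block $j$ *good* if its vertex has $\Pr[s\in Y_j\mid v]\ge\eta/4$. Call a draw from $D^+$ *typical* if at least $R/2$ of these rounds are good. By Lemma 1(ii) and Markov's inequality, a draw is atypical with probability at most $\eta/4$. This event depends on $h$ but not on an individual term, so we pay for it only once.

Consider first a term with a negated variable. The block of that variable uses $(k-1)K$ links. Each has a uniform site and an independent coloring, so it sets the variable to 0 with probability $1/(k|S|)$. The term therefore has $D^+$-mass at most $K/|S|$.

Now let $T$ be a monotone term of $h$, and fix a heavy block $j$. For each $s\in Y_j$ the term rejects the example $(j,s)$, so it contains some variable $x[j,s,\mathbf a(s),i(s)]$. Fix one for each such $s$, and put

$$\theta(v)=\max_{b\in\Gamma}\ \Pr[\,s\in Y_j\text{ and }\pi(\mathbf a(s))=b\mid v\,].$$

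Extend $\mathbf a$ arbitrarily to $S$ and let $B(v)$ attain this maximum. Lemma 1(i) gives $\mathbb E\,\theta(v)\le\sigma$. Hence $\theta(v)>\eta/(8K)$ with probability at most $8K\sigma/\eta$.

Condition on the vertex $v$ of a round in block $j$, and suppose that the round is good and $\theta(v)\le\eta/(8K)$. Reveal the links one at a time. Whenever the site $s$ of a link lies in $Y_j$, also reveal the color of the label $\pi(\mathbf a(s))$.

At most $K$ labels ever have their colors revealed. So, whatever has been seen, the next link has $s\in Y_j$ and a label of unrevealed color with probability at least $\eta/4-K\theta(v)\ge\eta/8$. That color equals $i(s)$ with probability $1/k$, and in that case a variable of $T$ is set to 0.

It follows that a given round in a heavy block is good and sets no variable of $T$ to 0 with probability at most

$$\rho=\frac{8K\sigma}{\eta}+e^{-\eta K/(8k)}\ \le\ \frac{16\sigma^{1/2}}{\eta}+e^{-\eta\sigma^{-1/4}/8}.$$

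Choose $\sigma_0<1$ so that the right side is at most $\sigma^{1/3}/4$ for all $\sigma\le\sigma_0$.

If a typical draw satisfies $T$, then this event occurs in at least $R/2$ of the $R$ independent rounds. The probability of that is at most

$$2^R\rho^{R/2}\le\sigma^{R/6}\le\sigma^{\eta J(k-1)/12}.$$

Summing over the terms of $h$ and using (1), we get $D^+(h)\le\eta/4+\eta/4$. ♠

**Proof of Theorem 3:** Take $\eta=\alpha/2$. Given a game, run the supposed algorithm on $D^+$ and $D^-$, stopping it at its time bound. Accept if it outputs a DNF with at most the allowed number $t$ of terms whose accuracy, estimated on a fresh sample, is at least $3\alpha/4$.

Suppose the parameters make the target of Lemma 2 a member of the target class, and satisfy the conditions of Lemma 3. Then this test distinguishes value 1 from value at most $\sigma$ with bounded error, in time polynomial in $n$ and $N$. If the gap is NP-hard and $n=N^{O(1)}$, we obtain NP $\subseteq$ BPP, and hence NP = RP. It remains to choose the parameters, and we may assume that the game is large.

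For (a), use Fact 2 with $b=12(a+1)/\eta$. Take $J=1$ and $k=2$, and choose $P$ so that $N^L\le|S|\le2N^L$. Then $n=N^{\Theta(1)}$, and the right side of (1) is $\frac\eta4(\log N)^{a+1}$. This exceeds $(\log n)^a$.

For (b), let $\Delta=\lceil2L/\epsilon\rceil$ and use Fact 2 with $b=24(\Delta+1)/(\eta\epsilon)$. Take $J=1$ and $k=\lfloor\epsilon\log N/\log\log N\rfloor$, and choose $P$ so that $N^\Delta\le|S|\le2N^\Delta$. The target has $k\le\epsilon\log n/\log\log n$ terms, and $k\le\sigma^{-1/4}$. Moreover

$$\sigma^{-\eta(k-1)/12}\ \ge\ N^{b\eta\epsilon/24}\ =\ N^{\Delta+1}\ \ge\ |S|.$$

So the right side of (1) is $\eta|S|/(4K)$. Since $n\le k|S|^{1+\epsilon/2}$ and both $k$ and $K$ are polylogarithmic, this exceeds $n^{1-\epsilon}$.

For (c), use Fact 1 with a constant $r$ so large that $\sigma\le\min\{\sigma_0,\frac1{16}\}$ and $\sigma^{-\eta/12}\ge2^{2/\epsilon}$. Take $P=N$, $k=2$ and $J=\lceil\frac\epsilon2\log|S|\rceil$. The target has $2^J\le n^\epsilon$ terms, and $\sigma^{-\eta J/12}\ge|S|$. Now $|\Sigma|$, $L$ and $K$ are constants. Hence $n=\Theta(|S|\log|S|)$, and the right side of (1) is $\Theta(|S|)=\Theta(n/\log n)$. ♠

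A stronger worst-case assumption gives much shorter targets in (b), and many more hypothesis terms in (a).

**Theorem 4.** Suppose that for some $\delta>0$, satisfiability of 3CNF formulas of length $\nu$ has no bounded-error randomized algorithm running in time $O(2^{\nu^\delta})$. Fix $0<\alpha,\epsilon<1$. Then there are $\kappa,\lambda>0$ such that no polynomial-time algorithm achieves accuracy $\alpha$

(a) for monotone 2-term DNF with $n^{\kappa/\log\log n}$ terms, or

(b) for monotone $(\lambda\log\log n)$-term DNF with $n^{1-\epsilon}$ terms.

**Proof:** Use Fact 1 with $r=\lceil\nu^{\delta/2}\rceil$. We may take $\sigma=2^{-\Theta(r)}$ and a size bound $N=\nu^{\Theta(r)}$. Choose $\eta$, $\Delta$, $J$ and $P$ as in Theorem 3(b). For $k=O(\log\nu)$ we have $k\le\sigma^{-1/4}$, $\log n=\Theta(r\log\nu)$ and $\log\log n=\Theta(\log\nu)$. Also $k$ and $K$ are $N^{o(1)}$, so $\eta|S|/(4K)\ge n^{1-\epsilon}$ as before.

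With $k=2$, the second quantity in (1) is $2^{\Omega(r)}=n^{\Omega(1/\log\log n)}$. With $k$ a sufficiently large constant times $\log\nu$, it exceeds $|S|$. In either case the test of Theorem 3 decides satisfiability in time $2^{O(r\log\nu)}$, contrary to the assumption. ♠

Two consequences concern the usual model with a single example oracle. First, a hypothesis of accuracy below $\eta$ is correct on less than $\frac12+\frac\eta2$ of the mixture $\frac12(D^++D^-)$. Theorems 3 and 4 therefore also hold for any constant advantage over $\frac12$ in that model, which is the setting of [KS08].

Second, the one-oracle and two-oracle models are equivalent for strong learning [HKLW91], but unless NP = RP they differ for weak learning with a fixed hypothesis class. As observed in [K88], for a 2-term target some disjunction of two literals accepts all the positives and rejects a $1/n^2$ fraction of the negatives. Under a single distribution, either this disjunction or the constant 0 has error $\frac12-\Omega(1/n^2)$, and exhaustive search on a sample finds such a hypothesis. So 2-term DNF is weakly learnable by 2-term DNF with one oracle. With two oracles, Theorem 3(a) rules out even accuracy $.01$.

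We close with what remains open. We have not classified all target classes for which five terms suffice to match a coin. What we have shown is that such a class cannot contain the disjunctions or the read-once 2CNF formulas, nor, if the hypothesis is to be found efficiently and NP $\ne$ RP, the monotone 2-term DNF.

For targets with exactly two terms, our bounds on the number of hypothesis terms are $n^{\Omega(1/\log\log n)}$, under the assumption of Theorem 4, and about $n/2$. The Projection Games Conjecture [M15] would allow $\sigma=N^{-\Omega(1)}$ in Lemma 3. This would give $n^{\Omega(1)}$ for 2-term targets, and $n^{1-\epsilon}$ for targets with a constant number of terms. Even then, we do not know whether $n^{.99}$ terms are enough to match a coin efficiently on a 2-term DNF.

**Bibliography.**

[ABFKP08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi, "The complexity of properly learning simple concept classes", *JCSS*, 74(1), 2008.

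[ALMSS98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, "Proof verification and the hardness of approximation problems", *JACM*, 45(3), 1998.

[AS98] S. Arora, S. Safra, "Probabilistic checking of proofs: a new characterization of NP", *JACM*, 45(1), 1998.

[B26] G. Blanc, "Robust learning with optimal error", arXiv:2604.02555, 2026.

[DS14] I. Dinur, D. Steurer, "Analytical approach to parallel repetition", *STOC*, 2014.

[DV21] A. Daniely, G. Vardi, "From local pseudorandom generators to hardness of learning", *COLT*, 2021.

[F98] U. Feige, "A threshold of ln n for approximating set cover", *JACM*, 45(4), 1998.

[FK00] U. Feige, J. Kilian, "Two-prover protocols: low error at affordable rates", *SIAM J. Comput.*, 30(1), 2000.

[GS21] S. Ghoshal, R. Saket, "Hardness of learning DNFs using halfspaces", *STOC*, 2021.

[HKLW91] D. Haussler, M. Kearns, N. Littlestone, M. Warmuth, "Equivalence of models for polynomial learnability", *Information and Computation*, 95(2), 1991.

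[K88] M. Kearns, "Thoughts on hypothesis boosting", manuscript, 1988.

[KS08] S. Khot, R. Saket, "Hardness of minimizing and learning DNF expressions", *FOCS*, 2008.

[LY94] C. Lund, M. Yannakakis, "On the hardness of approximating minimization problems", *JACM*, 41(5), 1994.

[M15] D. Moshkovitz, "The projection games conjecture and the NP-hardness of ln n-approximating set-cover", *Theory of Computing*, 11, 2015.

[MR10] D. Moshkovitz, R. Raz, "Two-query PCP with subconstant error", *JACM*, 57(5), 2010.

[PV88] L. Pitt, L. Valiant, "Computational limitations on learning from examples", *JACM*, 35(4), 1988.

[R98] R. Raz, "A parallel repetition theorem", *SIAM J. Comput.*, 27(3), 1998.
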